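# WHEN IS HIGHEST POSTERIOR MODEL SELECTION ADMISSIBLE?

Claude

*Autonomous unpublished manuscript*

We ask whether the highest posterior model can be improved uniformly in total risk, the expected number of misclassified predictors. For normal linear regression with known variance and a design of full column rank, we give a complete answer. Under a spike and slab hierarchy with prior inclusion probabilities at most one-half, the highest posterior model is admissible if and only if the predictors split into mutually orthogonal groups of size at most two. The same is true of AIC, BIC, and the lasso with a fixed penalty. The improvement can be as large as the loss permits. For designs made of many orthogonal copies of a larger group that cannot be split, BIC is dominated by a procedure whose total risk tends to zero along a sequence of parameters at which BIC asymptotically misclassifies every predictor. With unknown variance, a different construction shows that AIC and BIC are inadmissible for most Gaussian autoregressive designs once the number of predictors and the residual degrees of freedom are large.

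## 1. INTRODUCTION

A Bayesian who must report one regression model usually reports the most probable one. Dey, Ishwaran, and Rao (2008) examined this practice by counting the predictors it wrongly includes or excludes, a measure they called total risk. They worked with orthogonal designs, where the highest posterior model equals the median model of Barbieri and Berger (2004). They expected the highest posterior model to be suboptimal because it does not average over models, and they gave numerical evidence that their theory might extend to correlated designs.

We take up the basic question behind their analysis. Is there a procedure whose total risk is never larger than that of the highest posterior model, and is sometimes smaller? We assume that

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),\tag{1}$$

where $X$ is a fixed $n\times K$ matrix of rank $K$. Except in Section 6, $\sigma$ is known and is set to one. Join two predictors if their columns are not orthogonal. We call the connected components of this graph the *blocks* of the design.

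### 1.1. Main Results

As in the estimation of a normal mean (Stein, 1956a), the answer changes at dimension three.

1. If all blocks have size one or two, the highest posterior model is admissible. Otherwise it is inadmissible, however weak the correlations. We require prior inclusion probabilities of at most one-half. The same dichotomy holds for the Akaike information criterion (AIC), the Bayesian information criterion (BIC), and the lasso with a fixed penalty.
2. If $K\ge3$ and there is a single block, as for almost every design, one competitor is strictly better at every $\beta\ne0$.
3. If the design consists of sufficiently many copies of a block of size at least three, a procedure dominating BIC can lower the limiting total risk from $K$ to $0$ along a sequence of parameters.
4. With unknown variance, AIC and BIC are inadmissible with probability tending to one for the random designs of Breiman (1992), as $K$ and $n-K$ tend to infinity.

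### 1.2. The Role of the Third Predictor

To fix ideas, take two unit columns with inner product $\rho\ne0$, put $z=X'Y$, and charge a penalty $\lambda$ per variable. When $z_2$ is large, the boundary for including the first predictor follows the line

$$z_1=\rho z_2+\{\lambda(1-\rho^2)\}^{1/2}.$$

When $z_2$ is small, the boundary leaves this line. The line itself continues into the region where nothing is selected.

The normal likelihood is analytic. Changes to the rule along the first part of the line can therefore imitate a change on the second part, even an impossible one such as lowering an inclusion probability below zero. This yields an improvement, but the imitation fails when the two coefficients are very large. With two predictors the failure cannot be repaired. With three, we carry out the construction for overlapping pairs, and the gain from one pair covers the failure of another.

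### 1.3. Organization of the Paper

Section 2 sets notation, and Section 3 describes the procedures. Section 4 states the dichotomy and a general criterion for inadmissibility. Section 5 concerns the size of the improvement, and Section 6 treats unknown variance. Section 7 is a discussion. Proofs are in the Appendixes.

## 2. NOTATION

Let $G=X'X$ and $Z=X'Y$. The statistic $Z$ is sufficient and has density $\varphi(z)\exp(\beta'z-\beta'G\beta/2)$, where $\varphi$ is the $N(0,G)$ density. A model is a set $\alpha\subseteq\{1,\dots,K\}$. A subscript $\alpha$ extracts a subvector or principal submatrix. Blocks are defined for any positive definite matrix through its nonzero off-diagonal entries, and a matrix has the same blocks as its inverse. We write $|\cdot|$ for the Euclidean norm and put

$$\psi(x)=\min(|x|^2,1).$$

### 2.1. Total Risk

A *selector* is a measurable map $\delta:\mathbb R^K\to[0,1]^K$, where $\delta_k(Z)$ is the probability of including predictor $k$. When $n>K$, any randomization can be carried out with the residuals. The total risk is

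$$\mathcal R(\beta,\delta)=\sum_{k:\beta_k\ne0}\mathbb E_\beta(1-\delta_k)+\sum_{k:\beta_k=0}\mathbb E_\beta\delta_k .$$

This is the expected value of the count used by Dey et al. (2008). A selector *dominates* $\delta$ if its risk is nowhere larger and somewhere smaller. If no selector does so, $\delta$ is *admissible*.

### 2.2. Perturbations

Let $\delta$ be nonrandomized. Call $f=(f_1,\dots,f_K)$ *compatible* with $\delta$ if, almost everywhere, $f_k\ge0$ where $\delta_k=0$ and $f_k\le0$ where $\delta_k=1$. Let $s_k(\alpha)$ equal $1$ for $k\in\alpha$ and $-1$ otherwise. Define

$$H_k(\theta)=\int f_k(z)e^{\theta'z}\,dz,\qquad \Delta f(\theta)=\sum_k s_k(\operatorname{supp}\theta)H_k(\theta).$$

Selectors are exactly the maps $\delta+f/\varphi$ with $f$ compatible and $|f_k|\le\varphi$. Moreover,

$$\mathcal R(\beta,\delta)-\mathcal R(\beta,\delta+f/\varphi)=e^{-\beta'G\beta/2}\Delta f(\beta).\tag{2}$$

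## 3. SELECTION PROCEDURES

### 3.1. The Highest Posterior Model

Under the spike and slab hierarchy the $\beta_k$ are independent. Each is zero with probability $1-w_k$ and is otherwise $N(0,\gamma_k)$. Put $\Gamma=\operatorname{diag}(\gamma_k)$. The highest posterior model maximizes

$$q_\alpha(z)=z_\alpha'A_\alpha^{-1}z_\alpha-\pi_\alpha,\tag{3}$$

where

$$A=G+\Gamma^{-1},\qquad \pi_\alpha=\log\det(I+\Gamma_\alpha G_\alpha)+2\sum_{k\in\alpha}\log\frac{1-w_k}{w_k}.$$

With known variance, the rescaled hierarchy of Dey et al. (2008) amounts to replacing $\gamma_k$ by $\gamma_k/n$.

More generally, call a maximizer of (3) a *quadratic selector* if:

- $A$ is positive definite and has the same blocks as $G$;
- $\pi_\emptyset=0$, and $\pi_\alpha$ increases strictly whenever a predictor is added;
- $\pi_\alpha=\sum_B\pi_{\alpha\cap B}$, the sum being over blocks.

Ties have probability zero and are broken by a fixed ordering of the models. The highest posterior model is a quadratic selector for all hypervariances whenever $0<w_k\le\frac12$. So is best subset selection, with $A=G$ and $\pi_\alpha=\lambda|\alpha|$, $\lambda>0$. The latter includes AIC ($\lambda=2$), BIC ($\lambda=\log n$), and the highest posterior model under a $g$-prior with uniform model probabilities.

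### 3.2. The Lasso

A *lasso selector* reports the support of the minimizer of

$$b'Ab-2b'z+2\sum_k\lambda_k|b_k|,\tag{4}$$

where $A=G$ and the $\lambda_k>0$ are fixed.

### 3.3. The Median Model

The median model includes the predictors whose posterior inclusion probabilities are at least one-half. Up to null sets it is the unique Bayes rule for total risk, so it is admissible for every design. Barbieri, Berger, George, and Ročková (2021) study its predictive behavior under correlation.

## 4. ADMISSIBILITY

Earlier admissibility results for variable selection are largely positive and concern other losses or restricted classes of procedures (Butler, 1981; Stone, 1981; Takada, 1982; Kempthorne, 1984). For total risk, Ji and Jin (2012) showed that subset selection and the lasso can miss the optimal asymptotic rate in certain correlated designs. Such a comparison does not give a procedure that is at least as good at every $\beta$.

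In multiple testing, Cohen and Sackrowitz (2005) proved that the step-up procedure is inadmissible. The standard tool in that area is the theorem of Matthes and Truax (1967). It says that a test of $\beta_k=0$ is admissible exactly when, up to null sets, its acceptance region is an interval in $z_k$ given the other coordinates. Cohen, Sackrowitz, and Xu (2009) and Ghosh and Chakrabarti (2026) construct procedures whose individual tests have this property.

Quadratic and lasso selectors also have it. For example, (3) is convex in $z_k$ if $k\in\alpha$ and free of $z_k$ otherwise. Thus none of their $K$ decisions can be improved on its own.

**THEOREM 1.** *Assume (1) with known variance, and let $\delta$ be a quadratic selector or a lasso selector.*

*(i) If every block has size at most two, then $\delta$ is admissible. In fact, any selector whose risk is nowhere larger equals $\delta$ almost everywhere.*

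*(ii) If a block $B$ has size at least three, there is a selector $\delta^*$ such that*

$$\mathcal R(\beta,\delta^*)<\mathcal R(\beta,\delta)\quad\text{whenever }\beta_B\ne0,$$

*with equality when $\beta_B=0$.*

For a design with one block and $K\ge3$, part (ii) cannot be avoided by assuming that $\beta$ is sparse or that its nonzero entries are large. It also shows that the highest posterior model is not the median model of *any* proper prior. The equivalence on which the orthogonal theory rests therefore cannot be restored by changing the prior.

### 4.1. A General Criterion

Part (ii) uses little about the selector. Let $d:\mathbb R^2\to\{0,1\}^2$ satisfy $d(-t)=d(t)$, and let $O_k$ be the interior of $\{d_k=0\}$. A line is a *$k$-wall* if it bisects some disc on whose two open halves $d_k$ equals $0$ and $1$, respectively. Call $d$ *broken* if the following conditions hold.

(a) For $k=1,2$, some $k$-wall contains a point $x$ near which $d_k$ is constant, and the line through $x$ parallel to the $k$th axis meets $O_k$.

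(b) Each $O_k$ contains a half-line, and the two half-lines are not parallel.

Let $A$ be positive definite. An *edge* is a pair $e=\{j,k\}$ with $(A^{-1})_{jk}\ne0$. We regard $\mathbb R^e$ and $\mathbb R^{e^c}$ as subspaces of $\mathbb R^K$. Say that $\delta$ *reduces to $d$ on $e$* if there are vectors $z^{(s)}$, indexed by sign patterns $s$, such that for each $r$ there is a $T>0$ with

$$\delta_e\big(z^{(\operatorname{sign}b)}+Ab+t\big)=d(t)\tag{5}$$

for all $t\in\mathbb R^e$ with $|t|\le r$ and all $b\in\mathbb R^{e^c}$ with $\min_{l\notin e}|b_l|\ge T$. In words, $d$ is the rule for the pair when all other predictors are plainly needed.

**THEOREM 2.** *Let $B$ be a block of $A$ of size at least three. Suppose that a nonrandomized selector $\delta$ reduces to a broken rule on every edge in $B$. Then for each $L>0$ there is a $C$ such that, for every $\tau\ge1$, some $f$ compatible with $\delta$ satisfies*

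$$|f(z)|\le e^{-\tau|z|^2},\qquad \Delta f(\theta)\ge\psi(\theta_B)\,e^{L|\theta|-C\tau}$$

*for all $z$ and $\theta$, and $\Delta f(\theta)=0$ when $\theta_B=0$.*

## 5. THE SIZE OF THE IMPROVEMENT

Theorem 2 guarantees only a small gain. Because that gain is strict, however, it can pay for a much bolder change.

**THEOREM 3.** *Let $G_0$ be positive definite with a single block, of size at least three. There is an $N_0$ such that the following holds when the variance is known and $G=\operatorname{diag}(G_0,\dots,G_0)$ has $N\ge N_0$ blocks. Let $\delta^\lambda$ be best subset selection with penalty $\lambda$, or the lasso with all $\lambda_k=\sqrt\lambda$. There is a vector $\beta^0$ and, for all large $\lambda$, a selector $\delta^{*\lambda}$ dominating $\delta^\lambda$, such that as $\lambda\to\infty$,*

$$\mathcal R(\sqrt\lambda\,\beta^0,\delta^\lambda)\to K,\qquad \mathcal R(\sqrt\lambda\,\beta^0,\delta^{*\lambda})\to0 .$$

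Under the usual scaling, in which $X'X/n$ is fixed, this applies to BIC at coefficients of order $(\log n/n)^{1/2}$. There BIC chooses the null model although the full model is true. This is the kind of underfitting emphasized by Dey et al. (2008), whose remedy gave up consistency. At the parameters in Theorem 3 it can be removed without raising the risk anywhere. By Theorem 1(i), nothing of the kind is possible with blocks of size two, however many there are.

## 6. UNKNOWN VARIANCE

Now let $n>K$, let the parameter be $(\beta,\sigma)$, and allow selectors to depend on all of $Y$. The usual forms of AIC and BIC minimize

$$n\log\mathrm{RSS}_\alpha+\lambda|\alpha|,\qquad\lambda>0,\tag{6}$$

where $\mathrm{RSS}_\alpha$ is the residual sum of squares.

Here we use a different mechanism. Suppose three models tie, and each contains two of three given predictors. Their majority vote contains all three. Moving toward this vote near the tie is the main step in the improvement, which supports the intuition of Dey et al. (2008) about averaging.

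Let $u=(1,1,1,-2)'$, and let $J^0$ have zero diagonal and off-diagonal entries $u_iu_j$. This choice comes from the familiar encoding of a parity constraint as a quadratic penalty.

**THEOREM 4.** *Assume (1) with unknown variance and $n>K\ge4$.*

*(i) There is an absolute constant $\epsilon_0>0$ with the following property. Suppose four columns, after the others are projected out and the residuals are normalized, have Gram matrix $I+\epsilon J$, where $\epsilon>0$ and*

$$\epsilon+\lambda/(n\epsilon)+\|J-J^0\|<\epsilon_0.$$

*Then the selector (6) is inadmissible.*

*(ii) Let the rows of $X$ be independent centered normal vectors with covariances $\rho^{|j-k|}$, where $|\rho|<1$. If $K\to\infty$, $n-K\to\infty$, and $\lambda=o(\sqrt n)$, then with probability tending to one the selector (6) is inadmissible for the realized design.*

Part (ii) includes $\rho=0$, the case that Dey et al. (2008) used in their simulations to represent an orthogonal design.

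## 7. DISCUSSION

With known variance, admissibility of the standard selectors considered here is decided by the pattern of zeros in $X'X$. Tuning plays no part, and the orthogonal case is exceptional.

Our competitors establish domination and are not proposed for routine use. In particular, we do not claim that the median model dominates the highest posterior model. A full classification of designs with unknown variance remains open, as do the cases of data-driven penalties and $K>n$.

## APPENDIX A: Proofs

Positive constants $c$ and $C$ may change from line to line. We write $[x]$ for the unit mass at $x$. The principle that a lack of analyticity can make a rule improvable is familiar from estimation (Sacks, 1963). We need a quantitative version for selectors.

**LEMMA A.1.** *Let $d$ be broken and let $L_1>0$. There are $c,C$ such that for each integer $m\ge1$ some $f^m$ compatible with $d$ is supported in $\{|t|\le C\}$, is bounded by $e^{Cm}$, has components of integral zero, and satisfies*

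$$\Delta f^m(\theta)\ge\psi(\theta)\big(c-Ce^{-m+C|\theta|}\big)\quad\text{for all }\theta,\tag{A.1}$$

$$\Delta f^m(\theta)\ge\psi(\theta)\big(c+e^{-m+L_1|\theta|}\big)\quad\text{if }\theta_1\theta_2\ne0.\tag{A.2}$$

**Proof.** For a signed measure $\nu$ put $\nu^\sharp(\theta)=\int(\cosh\theta't-1)\,\nu(dt)$. If $\nu$ has mass zero, this is the Laplace transform of the average of $\nu$ and its reflection. Since $d$ is even, this averaging preserves compatibility. It therefore suffices to work with $\nu^\sharp$.

*Step 1: An ideal perturbation.* Fix $k$ and take $x$ from condition (a). We choose three points $p^-,p,p^+$, in this order, on the line through $x$ parallel to the $k$th axis.

- If $d_k=0$ near $x$, take $p=x$ and take $p^\pm\in O_k$ nearby.
- If $d_k=1$ near $x$, take $p^+=x$, take $p^-\in O_k$, and take $p$ between them close to $x$.

Write $p=ap^-+(1-a)p^+$ and set $\nu_k=a[p^-]+(1-a)[p^+]-[p]$. Each atom except the one at $x$ lies in an open set where its sign is allowed. We have

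$$\nu_k^\sharp(\theta)=\tfrac12\big\{e^{\theta'p}\chi(\theta_k)+e^{-\theta'p}\chi(-\theta_k)\big\},$$

where $\chi+1$ is the moment generating function of a nondegenerate centered two-point variable. Thus $\nu_k^\sharp\ge c\psi(\theta_k)$, and $\nu_k^\sharp=0$ when $\theta_k=0$. Consequently,

$$\sum_k s_k(\operatorname{supp}\theta)\nu_k^\sharp(\theta)\ge c\psi(\theta).\tag{A.3}$$

*Step 2: Moving the forbidden atom.* Parametrize the wall affinely as $x(s)$, with $x([0,1])$ inside the disc in its definition, and write $x=x(s^*)$. Let $\ell_0,\dots,\ell_m$ be the Lagrange weights for extrapolation from the nodes $i/m$ to $s^*$. Then $\sum_i\ell_i=1$ and

$$\sum_i|\ell_i|\le\sum_i\frac{(1+|s^*|)^m m^m}{i!(m-i)!}\le e^{C_0m}.$$

Replace $[x]$ by $\sum_i\ell_i[x(i/m)]$. By the Lagrange remainder formula, $\nu_k^\sharp$ changes by at most

$$\frac{(C|\theta|)^{m+1}}{(m+1)!}e^{C|\theta|}\le e^{-m}(eC|\theta|)^2e^{(e+1)C|\theta|}.$$

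*Step 3: Spreading the atoms.* Let $h=ce^{-(C_0+1)m}$ with $c$ small. Spread each atom uniformly over a disc or half-disc of radius $h$, centered at the atom, on which its sign is allowed. Moving a unit mass a distance $h$ changes its transform by at most $Ch|\theta|^2e^{C|\theta|}$. We obtain a compatible density $\tilde f_k$ of integral zero, bounded by $e^{Cm}$, with

$$|\tilde f_k^\sharp-\nu_k^\sharp|\le Ce^{-m}\psi(\theta)e^{C|\theta|}.\tag{A.4}$$

*Step 4: Adding distant mass.* Let $\mu_k^-$ be uniform on a fixed disc where $d_k=1$. Let $\mu_k^+$ be uniform on a disc in $O_k$ whose center $y_k$ is far along the half-line in (b). Add $e^{-m}(\mu_k^+-\mu_k^-)$ to $\tilde f_k$.

The half-lines are not parallel, so we can arrange that $\max_k|\theta'y_k|\ge\Lambda|\theta|$ for all $\theta$, with $\Lambda$ as large as we please. By Jensen's inequality,

$$\sum_k(\mu_k^+)^\sharp(\theta)\ge\cosh(\Lambda|\theta|)-1.$$

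For large $\Lambda$ the right side exceeds $\psi(\theta)(e^{L_1|\theta|}+Ce^{C|\theta|})$, where the last term covers (A.4) and the $\mu_k^-$. Together with (A.3), this proves (A.2). With $\Lambda$ now fixed, the added terms obey a bound of the form (A.4), which proves (A.1). ■

**Proof of Theorem 2.** For an edge $e$ in $B$ and $\eta\in\mathbb R^K$, put $u_e(\eta)=(A\eta)_{e^c}$. The map $\eta\mapsto(\eta_e,u_e(\eta))$ is injective, so $|\eta|\le C_1(|\eta_e|+|u_e(\eta)|)$. Let $D$ bound the norms of all shifts in (5). Apply Lemma A.1 on each edge with $L_1=C_1(L+D)$, and choose $T$ so that (5) holds on the supports of the $f^m$.

*Step 1: One edge.* For constants $M,m_0\ge1$, put $m(b)=\lceil\tau(m_0+|b|^2)\rceil$. Let $f^e$ be the density of the image of

$$e^{-\tau M|b|^2}f^{m(b)}(t)\,\mathbb I\{\min_l|b_l|\ge T\}\,db\,dt$$

under $(b,t)\mapsto z^{(\operatorname{sign}b)}+Ab+t$. Its components outside $e$ are zero. The map is affine and nonsingular on each orthant of $b$, and $f^e$ is compatible by (5).

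Since $|f^m|\le e^{Cm}$ and $|z|\le C(1+|b|)$, we can fix $M$, independently of $m_0$ and $\tau$, so that

$$|f^e(z)|\le e^{C(m_0+1)\tau}e^{-\tau|z|^2}.\tag{A.5}$$

Write $\theta=\tau\eta$. For $M'\in\{M,M+1\}$, completing the square shows that

$$\int_{\min_l|b_l|\ge T}e^{\tau(u'b-M'|b|^2)}\,db=\exp\big\{\tau\big(|u|^2/(4M')+O(1)\big)\big\}$$

uniformly in $u$ and $\tau\ge1$. The lower bound holds because every point is within a bounded distance of a unit cube in the domain.

Let $a=1/(4M)$ and $a'=1/(4M+4)$, so that $a>a'$. For a large $C_2\ge L$ not depending on $m_0$ or $\tau$, define

$$\begin{aligned}
P_e&=a|u_e(\eta)|^2-D|\eta|-C_2,\\
P_e'&=a'|u_e(\eta)|^2+L_1|\eta_e|-D|\eta|-m_0-C_2,\\
N_e&=a'|u_e(\eta)|^2+C_2|\eta|+C_2 .
\end{aligned}$$

Integrating (A.1) and (A.2) gives, for $e=\{j,k\}$,

$$\Delta f^e(\theta)\ge\psi(\theta_e)\times\begin{cases}e^{\tau P_e}+e^{\tau P'_e},&\eta_j\eta_k\ne0,\\ e^{\tau P_e}-e^{\tau(N_e-m_0)},&\eta_j\eta_k=0.\end{cases}\tag{A.6}$$

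*Step 2: Covering the negative terms.* We claim that there is a $C_3$, independent of $m_0$, such that whenever $e=\{j,k\}$ and $\eta_j\eta_k=0$, some edge $e'$ in $B$ satisfies

$$|\eta_{e'}|\ge\min(|\eta_e|,1),\qquad P_{e'}\ge N_e-C_3.\tag{A.7}$$

Suppose not. Take a sequence of counterexamples with $C_3\to\infty$, with $e$ fixed, and with $\eta_j=0$. Because $e'=e$ fails and $a>a'$, we have $|\eta|\to\infty$ and $|u_e(\eta)|^2=O(|\eta|)$. Hence $N_e=O(|\eta|)$.

Along a subsequence $\eta/|\eta|\to\zeta$, where $\zeta_j=0$ and $v=A\zeta\ne0$ is supported in $e$. With $W=A^{-1}$,

$$0=\zeta_j=W_{jj}v_j+W_{jk}v_k.$$

Both $v_j$ and $v_k$ are therefore nonzero, so $u_{e'}(\zeta)\ne0$ for every edge $e'\ne e$. Also $\zeta_k\ne0$, because $v'\zeta>0$.

If $k$ lies on another edge, call it $e'$. Otherwise, since $B$ is connected and has at least three elements, there is an edge $e'=\{j,l\}$ with $l\ne k$ and $W_{lk}=0$. In that case $\zeta_l=W_{lj}v_j\ne0$. Either way $\zeta_{e'}\ne0$. Along the subsequence, $|\eta_{e'}|\to\infty$ and eventually $P_{e'}\ge c|\eta|^2$. Thus (A.7) holds, a contradiction.

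*Step 3: Summing.* The first inequality in (A.7) implies $\psi(\theta_{e'})\ge\psi(\theta_e)$. Take $m_0\ge C_3+\log(2K^2)$ and let $f=\sum_ef^e$, which is compatible. Then

$$\Delta f(\theta)\ge\tfrac12\sum_e\psi(\theta_e)e^{\tau P_e}+\sum_{e:\,\eta_j\eta_k\ne0}\psi(\theta_e)e^{\tau P'_e}.$$

Choose $e=\{j,k\}$ with $\psi(\theta_e)\ge\psi(\theta_B)/K$. If $\eta_j\eta_k=0$, use (A.7) and $N_e\ge L|\eta|$. Otherwise the choice of $L_1$ gives $P'_e\ge L|\eta|-C$. In both cases $\Delta f(\theta)\ge\psi(\theta_B)e^{L|\theta|-C\tau}$.

In view of (A.5), multiplying $f$ by $e^{-C\tau}$ gives both required bounds. Finally, if $\theta_B=0$, every $H_k(\theta)$ vanishes because each $f^m$ has integral zero. ■

**Proof of Theorem 1(ii).** By (2) and Theorem 2 with $\tau$ large, it suffices to show that $\delta$ reduces to a broken rule on each edge $e$. Let $R=e^c$ and $\tilde A=(W_e)^{-1}$, where $W=A^{-1}$. This Schur complement has a nonzero off-diagonal entry.

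*Reduction.* If a quadratic selector chooses a model omitting $l$, comparison with the full model gives $(Wz)_l^2/W_{ll}\le\pi_{\{1,\dots,K\}}$. At $z=Ab+t$ we have $Wz=b+Wt$, so all of $R$ is selected when $T$ is large. For $S\subseteq e$,

$$q_{R\cup S}(Ab+t)=b'Ab+t_S'\tilde A_S^{-1}t_S-\pi_{R\cup S}.$$

Thus $\delta$ reduces to a two-variable quadratic selector with matrix $\tilde A$.

For the lasso, let $z^{(s)}$ have entries $\lambda_ls_l$ on $R$ and zeros on $e$. Let $\hat b_e$ solve the two-variable lasso with matrix $\tilde A$ and data $t$, and put $\hat b_R=b_R-A_R^{-1}A_{R,e}\hat b_e$. For large $T$, $\hat b_R$ has the signs of $b_R$, so $\hat b$ satisfies the optimality conditions for (4). This gives (5).

Rescaling coordinates preserves brokenness. We may therefore assume that $\tilde A$ has unit diagonal and off-diagonal entry $\rho$, with $0<|\rho|<1$.

*The quadratic rule is broken.* Normalize the two-variable penalties so that $\pi_\emptyset=0$. Then

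$$q_k=t_k^2-\pi_k,\qquad q_{12}-q_2=\frac{(t_1-\rho t_2)^2-c_1^2}{1-\rho^2},\qquad q_{12}-q_1=\frac{(t_2-\rho t_1)^2-c_2^2}{1-\rho^2},\tag{A.8}$$

where $c_1^2=(1-\rho^2)(\pi_{12}-\pi_2)$, $c_2$ is defined symmetrically, and $c_1,c_2>0$.

Outside a bounded set, and apart from ties, $d_1=0$ exactly on the strip $|t_1-\rho t_2|<c_1$. The center lines of this strip and its counterpart for $d_2$ give (b).

The line $t_1=\rho t_2+c_1$ is a 1-wall. For small $|w|$, its point $x=(\rho w+c_1,w)$ has $q_{12}=q_2<0$. Because $\rho\ne0$, we can choose $w$ with $q_1(x)\ne0$. Then $d_1$ is constant near $x$, and $(0,w)\in O_1$. This and the symmetric argument give (a).

*The lasso rule is broken.* Here

$$d_1(t)=0\iff\big|t_1-\rho\,\operatorname{sign}(t_2)(|t_2|-\lambda_2)_+\big|\le\lambda_1,\tag{A.9}$$

and symmetrically for $d_2$. This gives (b), with directions $(\rho,1)$ and $(1,\rho)$. For (a), take a point on the wall $t_1=\lambda_1+\rho(t_2-\lambda_2)$ with $|t_2|<\lambda_2$ and $|t_1|\ne\lambda_1$. ■

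**Proof of Theorem 1(i).** The use of remote alternatives below goes back to Birnbaum (1955) and Stein (1956b). Let $f$ be compatible, with $|f_k|\le\varphi$ and $\Delta f\ge0$. We must show that $f=0$. By continuity,

$$\sum_ks_k(\alpha)H_k(\theta)\ge0\quad\text{whenever }\operatorname{supp}\theta\subseteq\alpha.\tag{A.10}$$

Fix a block $B$ and $\alpha\subseteq B$. Adding (A.10) for $\alpha$ and for $\alpha\cup B^c$ shows that the marginals $\int f_k\,dz_{B^c}$, $k\in B$, satisfy (A.10) within $B$. Since $\delta_B$ depends only on $z_B$, these marginals are compatible, and they vanish only if $f_k$ does. We may therefore assume a single block.

If $K=1$, then $\delta=\mathbb I\{|z|>c\}$, $H\ge0$, and $H(0)=0$. Thus $\int f(z)(\cosh z-\cosh c)\,dz\ge0$. The integrand is nonpositive, so $f=0$.

Let $K=2$, rescaled as in (A.8) and (A.9). Then (A.10) says

$$H_1+H_2\ge0,\quad H_1(b,0)\ge|H_2(b,0)|,\quad H_2(0,b)\ge|H_1(0,b)|,\quad H_k(0)=0.\tag{A.11}$$

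*Step 1: $f$ has compact support.* Put $t=z_1-\rho z_2$, so that $H_k(s,b-\rho s)=\int f_ke^{st+bz_2}\,dz$. Define

$$M_2(b)=\sup_{|s|\le1}H_2(s,b-\rho s)_+,\qquad M_1(b)=\sup_{|s|\le1}H_1(b-\rho s,s)_+ .$$

For both kinds of selector, $t$ is bounded on $\{\delta_1=0\}$. Moreover, for $z_2$ above some $T$, this set is a strip $t_-\le t\le t_+$. For the lasso we may take $T=\lambda_2$.

For $s\ge0$, choose $a_s,b_s$ so that $\omega_s(t)=e^{st}+a_se^{-t}-b_s$ vanishes at $t_\pm$. For $s<0$ use $e^t$ in place of $e^{-t}$. Then $0\le a_s,b_s\le e^{C(1+|s|)}$. By convexity, $f_1\omega_s\le0$ except on a set where $z_2\le T$ and $|t|\le C$.

By (A.11),

$$\int f_1\omega_se^{bz_2}\,dz\ge H_1(s,b-\rho s)-(a_s+b_s)M_2(b).$$

For $b\ge0$ it follows that

$$H_1(s,b-\rho s)+\int|f_1\omega_s|e^{bz_2}\,dz\le e^{C(1+|s|)}\big(M_2(b)+e^{T|b|}\big).\tag{A.12}$$

The same holds for $b<0$, with $\omega_s$ built from the reflected strip. Taking $s=1$ and using $H_1\ge-H_2$ gives

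$$\int|f_1\omega_1|e^{bz_2}\,dz\le C\big(M_2(b)+e^{T|b|}\big).\tag{A.13}$$

Let $M(r)=1+\max_k\sup_{|b|\le r}M_k(b)$. The point $(b-\rho s,s)$ equals $(s',b'-\rho s')$ with $s'=b-\rho s$ and $b'=\rho b+(1-\rho^2)s$. Hence (A.12) and its symmetric version imply

$$M(r)\le e^{C(1+r)}M(|\rho|r+1).$$

Iterate until the argument falls below $2/(1-|\rho|)$. The arguments decrease geometrically, so $M(r)\le e^{C(1+r)}$.

Now let $b\to\pm\infty$ in (A.13). Since $\omega_1\ne0$ almost everywhere, $f_1$ vanishes where $|z_2|>C$. Its positive part therefore has compact support, and so does that of $f_2$. Because $H_1+H_2\ge0$, the negative parts have Laplace transforms at most $Ce^{C|\theta|}$. They too have compact support.

*Step 2: The lasso.* Let $r\ge0$ be the least number such that $f$ is supported in $\{|z_k|\le\lambda_k+r,\ k=1,2\}$. By (A.9), the positive part of $f_2$ is supported in $\{|z_2|\le\lambda_2+|\rho|r\}$. Since $H_2(0,b)\ge0$, so is its negative part.

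It follows that $M_2(b)\le Ce^{(\lambda_2+|\rho|r)|b|}$, and (A.13) puts the support of $f_1$ in the same set. By symmetry $r\le|\rho|r$, so $r=0$. Nothing is selected on the resulting rectangle. Hence $f_k\ge0$, and $H_k(0)=0$ gives $f=0$.

*Step 3: Quadratic selectors.* Suppose $f\ne0$. Let $Q=\max_\alpha q_\alpha$, and let $Q^*$ be its maximum on the support of $f$. If $Q^*=0$, then $f_k\ge0$, which contradicts $H_k(0)=0$. So $Q^*>0$. The set $\mathcal D=\{Q\le Q^*\}$ is compact. We ignore the null set where the maximizing model is not unique.

There are at most four points $z^\circ$ with $q_1=q_2=q_{12}=Q^*$. To each we assign a nonempty model $\alpha$ that is never selected at points $z\in\mathcal D$ with $z_\alpha$ near $z^\circ_\alpha$. Change signs so that $z_1^\circ,z_2^\circ>0$, and put $x=z^\circ-z$. Both coordinates of $x$ are nonnegative on $\mathcal D$. By (A.8) there are two cases.

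- Suppose $z_1^\circ-\rho z_2^\circ=c_1$ and $z_2^\circ-\rho z_1^\circ=c_2$. Selecting $\{1,2\}$ near $z^\circ$ requires $x_1<\rho x_2$ and $x_2<\rho x_1$, which is impossible. Assign $\{1,2\}$.
- Otherwise, after relabeling, $z_2^\circ-\rho z_1^\circ=-c_2$. Then $\rho>0$ and $z_2^\circ<z_1^\circ$. Selecting $\{1\}$ requires $x_2<\rho x_1$ and $x_1(z_1^\circ+z_1)<x_2(z_2^\circ+z_2)$. These imply $z_1^\circ+z_1<2\rho z_1^\circ$, which fails for $z_1$ near $z_1^\circ$. Assign $\{1\}$.

Choose $h>0$ so that these statements hold within distance $2h$. Let $V_\alpha$ be the union of the balls of radius $h$ about those $z^\circ_\alpha$ for which $\alpha$ was assigned. Put $F_\emptyset=0$. For nonempty $\alpha$ and $m\ge1$, put

$$F_\alpha(z)=e^{mq_\alpha(z)}\,\mathbb P\{z_\alpha+\xi\notin V_\alpha\},\qquad\xi\sim N\big(0,A_\alpha/(2m)\big).$$

Writing out the normal density shows that $F_\alpha$ is a positive mixture of functions $e^{\theta'z}$ with $\operatorname{supp}\theta\subseteq\alpha$. Let $\hat\alpha$ be the model selected at $z$, and put $|f|_1=|f_1|+|f_2|$. By (A.10) and compatibility,

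$$0\le\int\sum_\alpha F_\alpha\sum_ks_k(\alpha)f_k\,dz\le-\int|f|_1\Big(F_{\hat\alpha}-\sum_{\alpha\ne\hat\alpha}F_\alpha\Big)dz.\tag{A.14}$$

Call a term negligible if it is $O(e^{m(Q^*-\kappa)})$ uniformly on $\mathcal D$, for a small fixed $\kappa>0$. If $\hat\alpha=\emptyset$, then $e^{mQ}$ and all the $F_\alpha$ are negligible. Otherwise $z_{\hat\alpha}$ is at distance at least $h$ from $V_{\hat\alpha}$, so $e^{mQ}-F_{\hat\alpha}$ is negligible.

In the latter case, at least one of the two other nonempty models has negligible $F_\alpha$. Within $h/2$ of a point $z^\circ$, this is the assigned model. Elsewhere $\min(q_1,q_2,q_{12})\le Q^*-\kappa$ by compactness.

Let $Q_2$ be the second largest of the $q_\alpha$. Then (A.14) yields

$$\int|f|_1\big(e^{mQ}-e^{mQ_2}\big)\,dz\le Ce^{m(Q^*-\kappa)}.$$

For some $\kappa'>0$, however, $|f|_1$ has positive integral over $\{Q>Q^*-\kappa/2,\ Q-Q_2>\kappa'\}$. Letting $m\to\infty$ gives a contradiction. ■

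**Proof of Theorem 3.** Use $z=Z/\sqrt\lambda$ and $\eta=\beta/\sqrt\lambda$. In these coordinates the selector does not depend on $\lambda$, and the blocks $z_B\sim N(G_0\eta_B,G_0/\lambda)$ are independent. Below, $c$ and $C$ do not depend on $N$, and $\lambda$ is large given $N$.

Choose $\eta^0$ with no zero coordinate, so small that the one-block rule selects nothing near $G_0\eta^0$. Let $E$ be the union of two small balls of equal radius about $\pm G_0\eta^0$. We take them small enough that nothing is selected on $E$ and that $E$ has positive distance from each hyperplane $\{G_0\eta:\eta_k=0\}$. Then

$$\mathbb P_\eta(z_B\in E)\le e^{-c\lambda}\quad\text{if }\eta_B\text{ has a zero coordinate}.\tag{A.15}$$

Let $D$ be a bounded, symmetric, nonempty open set on which the one-block rule selects everything. Choose $L\ge1$ with $E\cup D\subseteq\{|z_B|\le L\}$, and put

$$w(\eta_B)=\exp\big(L\lambda|\eta_B|-\lambda\eta_B'G_0\eta_B/2\big).$$

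The likelihood ratio shows that $\mathbb P_\eta(|z_B|\le L)\le w(\eta_B)$.

Apply Theorem 2 separately in each block, with $\tau$ a constant multiple of $\lambda$. This gives a selector $\delta^{(1)}$ that lowers the risk by at least

$$e^{-C\lambda}\sum_B\psi(\lambda\eta_B)w(\eta_B).\tag{A.16}$$

Let $D_B$ be the event that $z_B\in D$ and all other blocks have norm at most one. Then $\mathbb P_0(D_B)\ge e^{-C\lambda}$. Put $\kappa=\mathbb P_0(E^N)/\mathbb P_0(D_B)\le e^{(C-cN)\lambda}$. For large $N$, define a selector $\delta^{(2)}=\delta^\lambda+h$ by

$$h_k=\mathbb I_{E^N}-\kappa\,\mathbb I_{D_B},\qquad k\in B.$$

Each $h_k$ is even, has bounded support, and has mean zero at $\eta=0$. We bound the increase in risk caused by $h$. Let $B$ maximize $|\eta_B|$.

If $|\lambda\eta|\le1$, then

$$|\mathbb E_\eta h_k|=e^{-\lambda\eta'G\eta/2}\,\big|\mathbb E_0\{h_k(\cosh(\lambda\eta'z)-1)\}\big|\le C_N\psi(\lambda\eta_B)w(\eta_B)e^{-cN\lambda}.$$

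If $|\lambda\eta|>1$, then $\psi(\lambda\eta_B)\ge1/N$. The negative parts of the $h_k$ cost at most $K\kappa w(\eta_B)$. Selecting everything on $E^N$ raises the risk only if more than half the coefficients vanish. In that case more than $N/2$ blocks satisfy (A.15), and the cost is at most $Kw(\eta_B)e^{-c\lambda(N/2-1)}$.

In all cases the increase is at most $C_N\psi(\lambda\eta_B)w(\eta_B)e^{(C-cN/2)\lambda}$. Comparing with (A.16), we find that

$$\delta^{*\lambda}=e^{-\lambda}\delta^{(1)}+(1-e^{-\lambda})\delta^{(2)}$$

dominates $\delta^\lambda$ when $N\ge N_0$ and $\lambda$ is large.

Take $\beta^0=(\eta^0,\dots,\eta^0)$. At $\eta=\beta^0$ the event $E^N$ has probability tending to one. On it, $\delta^\lambda$ selects nothing, whereas every $\delta_k^{*\lambda}$ is at least $1-e^{-\lambda}$. ■

## APPENDIX B: Unknown Variance

For $y\in\mathbb R^3$ put $\xi_k^0(y)=\sum_{i\ne k}y_i-1.98$. Let $\mathcal U=\{|y|\le4\}$.

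**LEMMA B.1.** *Let $\xi$ be sufficiently close to $\xi^0$ in $C^1(\mathcal U)$. Suppose a rule on $\mathcal U$ selects nothing where $\max_i\xi_i<0$, and selects all but $k$ where $\xi_k$ is positive and strictly largest. Then some bounded compatible $f$ supported in $\mathcal U$ has $\Delta f(0)=0$ and $\Delta f(\theta)>0$ for all $\theta\ne0$.*

**Proof.** Write $\mathbf 1=(1,1,1)'$. By the inverse function theorem, $\gamma(s)=\xi^{-1}((2s-1.98)\mathbf 1)$ is $C^1$-close to $s\mathbf 1$ on $[1,1.1]$. Three models tie along this curve. For small $h$, each is selected on a ball of radius $ch$ within distance $h$ of any point of the curve. Thus each $f_k$ may take either sign there.

*Step 1: Ideal perturbations.* Fix a small $\kappa>0$. For $j\ge1$ put

$$w=\gamma(1),\quad v_j=\gamma(1.1-\kappa2^{-j}),\quad o_j=11w-10v_j,\quad a_j=w-o_j,\quad p_j=1.9-2^{-j}/10.$$

Then $o_j$ is near $0$, $a_j$ is near $\mathbf 1$, and $v_j=o_j+1.1a_j$. Nothing is selected near $o_j\pm p_j\mathbf e_k$, where $\mathbf e_k$ is the $k$th coordinate vector. The measure

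$$\nu_k^j=\tfrac12[o_j+p_j\mathbf e_k]+\tfrac12[o_j-p_j\mathbf e_k]-11[w]+10[v_j]$$

has zero mass and zero first moment. Its Laplace transform is

$$e^{\theta'o_j}\{\cosh(p_j\theta_k)-1+g(\theta'a_j)\},\qquad g(x)=1-11e^x+10e^{1.1x}.$$

Convexity gives $g\ge0$. Since $2(10\cdot1.1^m-11)\le1.7^m$ for even $m\ge2$, we also have

$$g(x)\le g(x)+g(-x)\le\cosh(1.7x)-1.$$

If $\theta$ has two or three nonzero coordinates, $g$ enters $\Delta\nu^j$ with a positive coefficient. If only $\theta_k$ is nonzero, the coefficient is $-1$. In that case $g(\theta'a_j)$ is at most a fixed fraction, less than one, of $\cosh(p_j\theta_k)-1$, because $p_j\ge1.85$.

Let $\mathcal C_j$ be the convex hull of $v_j$ and the six points $o_j\pm p_j\mathbf e_k$, and put $S_j(\theta)=\max_{y\in\mathcal C_j}\theta'y$. We have shown that, uniformly in $j$,

$$\Delta\nu^j(\theta)\ge ce^{\theta'o_j}\Big\{\sum_k(\cosh(p_j\theta_k)-1)+g(\theta'a_j)\Big\}\ge c\psi(\theta)e^{S_j(\theta)}.\tag{B.1}$$

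*Step 2: The hulls are nested.* Each vertex of $\mathcal C_j$ is the center of a ball of radius $c2^{-j}$ inside $\mathcal C_{j+1}$. For the six points, this holds because $p_{j+1}-p_j=2^{-j}/20$, whereas $|o_{j+1}-o_j|\le C\kappa2^{-j}$.

For the remaining vertex, write $v_j=v_{j+1}-\kappa2^{-j-1}x$ with $x$ near $\mathbf 1$. The ball of radius $\frac12$ about $v_{j+1}-1.1x$ lies in $\mathcal C_{j+1}$, and convexity gives the assertion. Therefore

$$S_j(\theta)\le S_{j+1}(\theta)-c2^{-j}|\theta|.\tag{B.2}$$

*Step 3: Spreading the atoms.* Let $h_j=\kappa'2^{-j}$ with $\kappa'$ small. Spread each atom of $\nu_k^j$ over a ball of radius $ch_j$, within distance $h_j$, on which its sign is allowed. Restore the zero first moment by translating the ball near $o_j+p_j\mathbf e_k$ by $O(h_j)$. The resulting density $f_k^j$ is compatible and is bounded by $Ch_j^{-3}$.

For $|\theta|\le1$ the transform changes by at most $Ch_j|\theta|^2$, since mass and first moment are preserved. For $|\theta|>1$ it changes by at most $Ch_j|\theta|e^{S_j(\theta)+Ch_j|\theta|}$. By (B.2), both bounds are at most $C\kappa'\psi(\theta)e^{S_{j+1}(\theta)}$.

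Set $f=\sum_j16^{-j}f^j$. This function is bounded and compatible. For small $\kappa'$, the error in term $j$ is at most half the gain (B.1) in term $j+1$, which proves the lemma. ■

**Proof of Theorem 4.** (i) Label the four columns $1,\dots,4$ and let $R$ index the rest. Let $\tilde x_i$ be the normalized residual columns, with Gram matrix $\Sigma=I+\epsilon J$. Put $r^2=\mathrm{RSS}_R$ and $t_i=\tilde x_i'Y/r$.

Condition on $V=(X_R'Y,r,t_4)$. The conditional density of $(t_1,t_2,t_3)$ is proportional to

$$(1-t'\Sigma^{-1}t)^{(n-K-2)/2}\exp\Big(\sum_{i\le3}\theta_it_i\Big)$$

on $\{t'\Sigma^{-1}t<1\}$, where $\theta_i$ is a positive multiple of $\beta_i$.

Consider the event that all least squares coefficients in model $R$ exceed $Tr$ in absolute value. It is determined by $V$ and has positive probability under every parameter. The corresponding coefficients in the full model differ from these by $O(r)$. For large $T$, any model omitting a member of $R$ is therefore worse than $R$ under (6).

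On this event the selector chooses $R\cup S$, where $S\subseteq\{1,2,3,4\}$ maximizes

$$\Phi_S=\frac{-n\log(1-t_S'\Sigma_S^{-1}t_S)-\lambda|S|}{\lambda\epsilon}.$$

Substitute $t_i=(\lambda/n)^{1/2}\{1+\epsilon(x_i-u_i^2)/2\}$. Taylor expansion gives

$$\Phi_S=\sum_{i\in S}x_i-\Big(\sum_{i\in S}u_i\Big)^2+O(\epsilon_0)$$

in $C^1$ on bounded sets of $x$.

Take $x_i=(y_i-0.99)/100$ for $i\le3$, with $y\in\mathcal U$, and restrict $x_4$ to a small interval about zero. The square vanishes for $S=\emptyset$ and for $S=\{1,2,3,4\}\setminus\{k\}$ with $k\le3$. It is at least one for every other $S$, so only these four models compete. For small $\epsilon_0$, Lemma B.1 applies with $\xi_k=100\,\Phi_{\{1,2,3,4\}\setminus\{k\}}$.

The change from $(t_1,t_2,t_3)$ to $y$ preserves the zero pattern of $\theta$. The conditional density at $\theta=0$ is bounded below on $\mathcal U$. A small multiple of $f$ therefore defines a valid change to the first three decisions. It depends on $V$ only through $t_4$, and the choices in the lemma can be made continuously in $t_4$.

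By the conditional form of (2), this change never raises the risk. It lowers the risk for every $\sigma$ whenever $(\beta_1,\beta_2,\beta_3)\ne0$.

(ii) Fix $N$ and choose $4N$ columns, no two adjacent. By the Markov property they are conditionally independent given the remaining columns. Their residuals on the remaining columns are, up to scale, independent standard normal vectors in dimension $\nu=n-K+4N$.

Put $\epsilon=\nu^{-1/2}$. The normalized residuals have Gram matrix $I+\epsilon\tilde J$, where the entries of $\tilde J$ above the diagonal converge jointly to independent standard normal variables. Split the columns into $N$ groups of four. Projecting out the other groups changes each group's normalized Gram matrix by $O_p(\epsilon^2)$.

Also $\epsilon\to0$ and $\lambda/(n\epsilon)\le\lambda/\sqrt n\to0$. In the limit, the groups satisfy $\|J-J^0\|<\epsilon_0/2$ independently, each with a fixed probability $p>0$. By (i), the lower limit of the probability of inadmissibility is at least $1-(1-p)^N$. Since $N$ is arbitrary, the result follows. ■
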